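# Split Mixed Equilibrium Problems With Multiple Output Sets and Unrestricted Weights: An Angle Criterion on the Output Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the parallel resolvent method, with and without a Halpern anchor, for split mixed equilibrium problems with multiple output sets. The weights need not have a positive lower bound. We ask which output operators $A_j$ guarantee convergence for all consistent data and all weights that satisfy a necessary one-dimensional condition. Suppose that the $A_j$ have infinite rank and that the spaces $(\ker A_j)^\perp$ have closed sums and pairwise trivial intersections. We prove that weak convergence of the unanchored method and strong convergence of the Halpern method are each equivalent to an explicit angle condition on the linear dependences among these spaces. No compactness or constraint qualification is imposed on the data. We also settle the case of an infinite-dimensional domain on which one operator is injective: there, two nonproportional scalar outputs already permit divergence. Applications to resource sharing, to constraints on graphs and to products of projections are given.

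2020 *Mathematics Subject Classification.* 47H05, 47H09, 47J25.

*Key words and phrases.* split mixed equilibrium problem; multiple output sets; Halpern iteration; unrestricted weights; Amemiya–Ando theorem.

## 1. Introduction

Let $K$ be a closed convex set in a real Hilbert space, $F$ a bifunction on $K$, and $\psi$ a convex function. The Mixed Equilibrium Problem (MEP) asks for $x\in K\cap\operatorname{dom}\psi$ with

$$F(x,y)+\psi(y)-\psi(x)\ge0,\quad\forall\,y\in K.\tag{1.1}$$

Its solution set is written $MEP(F,\psi)$. Convex minimization and variational inequalities are special cases [4]. Split problems [6, 12] link two such constraints by a linear operator, and problems with multiple output sets [18] link several. Given bounded linear operators $A_j:H\to H_j$, the Split Mixed Equilibrium Problem with multiple output sets asks for a point of

$$\Omega=\{x\in H:\ A_jx\in MEP(F_j,\psi_j),\ j=0,\dots,N\}.\tag{1.2}$$

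Recently, Nkwuda, Oguntuase, Abass and Aphane [15] considered (1.2) with $A_0=I$ and with additional multi-valued fixed point constraints. Their aim was strong convergence without compactness. When the multi-valued mappings are identities, as they will be here, their Halpern-type [10] method reads

$$x_{n+1}=\alpha_nu+(1-\alpha_n)\sum_j\theta_{j,n}\big[x_n-\gamma_{j,n}A_j^*(I-T^j_{r_n})A_jx_n\big],$$

where $T_r^j$ is the resolvent of the $j$th problem. Their hypotheses put no positive lower bound on $\theta_{j,n}\gamma_{j,n}$, although the step from (3.12) to (3.13) in [15] uses one. This freedom is valuable, since it lets an output be ignored for long periods. Some condition is unavoidable even in one dimension (Remark 3.1).

Unrestricted weights have a long history. Aharoni and Censor [1] proved convergence for projections in finite dimensions; see [7] for an extension. Amemiya and Ando [2] proved weak convergence of arbitrary products of projections onto finitely many closed subspaces. Dye and Reich [8, 9] treated three convex sets, and sets with a common weak internal point, and Bauschke [3] used a regularity assumption. The general convex case is recorded as open by Borodin and Kopecká [5]. These results restrict the dimension, the number of sets or their geometry. Others restrict the order of the projections (see [20]). Problem (1.2) has one more ingredient, the operators $A_j$, which suggests the following.

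**Questions:**

(1) Which families $(A_j)$ guarantee convergence for all consistent data, under only the one-dimensional condition on the weights?

(2) Is the answer the same for weak convergence without an anchor and for strong convergence with one?

(3) If $A_0=I$, does it help to assume that the other operators are compact?

Theorem 3.1 answers (1) and (2) for any number of operators of infinite rank, provided the spaces $(\ker A_j)^\perp$ have closed sums and pairwise trivial intersections. The answer depends on angles, and not only on linear dependence. Its positive half is a nonlinear Amemiya–Ando theorem with no regularity assumption on the solution sets. Theorem 3.2 answers all three questions when $H$ is infinite-dimensional and $A_0$ is injective. In particular, even operators of rank one can cause divergence.

Our convergence proof compares norms of weak cluster points, in the tradition of [2, 5, 9]. It also uses the discrete minimum principle, in a way reminiscent of chip-firing [19]. The divergence proof borrows from [11, 13] the idea of rotating slowly into new orthogonal directions.

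## 2. Preliminaries

All spaces are real Hilbert spaces. We write $\to$ and $\rightharpoonup$ for strong and weak convergence, and $P_C$ for the metric projection onto $C$.

By *data* we mean a nonempty closed convex set $K$, a bifunction with $F(x,x)=0$ and $F(x,y)+F(y,x)\le0$, and a proper lower semicontinuous convex function $\psi$, such that

$$T_r x=\Big\{w\in K\cap\operatorname{dom}\psi:\ F(w,y)+\psi(y)-\psi(w)+\tfrac1r\langle y-w,w-x\rangle\ge0\ \ \forall y\in K\Big\}$$

is nonempty for all $x$ and all $r>0$. Sufficient conditions are given in [17]. If $F=0$ and $K$ is the whole space, then $T_r=\operatorname{prox}_{r\psi}$.

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. Every bounded sequence has a weak limit along $\mathcal U$. The first lemma is standard.

**Lemma 2.1.** *The mapping $T_r$ is single-valued and firmly nonexpansive, with fixed point set $MEP(F,\psi)$. If $\{y_k\}$ is bounded, $\inf r_k>0$ and $\lim_{\mathcal U}\|y_k-T_{r_k}y_k\|=0$, then the weak limit $y$ of $y_k$ along $\mathcal U$ lies in $MEP(F,\psi)$.*

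*Proof.* Adding two defining inequalities gives

$$\langle (x-T_rx)/r-(x'-T_sx')/s,\ T_rx-T_sx'\rangle\ge0.$$

This yields the first assertion, and also $\|x-T_rx\|\le\|x-T_sx\|$ for $r\le s$. With $r=\inf r_k$ we get

$$\lim_{\mathcal U}\|y_k-y\|^2+\|y-T_ry\|^2=\lim_{\mathcal U}\|y_k-T_ry\|^2\le\lim_{\mathcal U}\|y_k-y\|^2.\qquad\square$$

**Lemma 2.2.** [14] *A nonexpansive mapping of a Hilbert space which is the gradient of a convex function equals $\operatorname{prox}_\psi$ for some proper lower semicontinuous convex $\psi$.*

**Lemma 2.3.** [16] *Let $\Omega\ne\emptyset$. If $\|x_n-p\|$ converges for each $p\in\Omega$ and all weak cluster points of $\{x_n\}$ lie in $\Omega$, then $\{x_n\}$ converges weakly.*

Given vectors $c_j$ and a set $\Theta$ of indices, let $Q_\Theta$ be the orthogonal projection onto $\{c_j:j\in\Theta\}^\perp$.

**Lemma 2.4.** *Let $V$ be a closed subspace and $(c_j)_{j\in\Theta}$ a finite linearly independent family. Join $i$ to $j$ if $\langle c_i,c_j\rangle\ne0$, and join $j$ to an extra vertex, the root, if $P_Vc_j\ne0$. If this graph is connected, then $\Theta$ can be ordered as $j_1,j_2,\dots$ so that $P_VQ_{\{j_1,\dots,j_{s-1}\}}c_{j_s}\ne0$ for every $s$.*

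*Proof.* Let $(c_j^*)$ be the dual basis in the span of the $c_j$. Then $c_j^*$ is a nonzero multiple of $Q_{\Theta\setminus\{j\}}c_j$. Some $j$ has $P_Vc_j^*\ne0$; choose one farthest from the root. By induction, it suffices to show that deleting $j$ leaves the graph connected.

Suppose that it cuts off a nonempty set $\Theta'$ from the root. Choose $f\in V$ with $\langle c_j^*,f\rangle\ne0$. The elements $l\in\Theta'$ are farther from the root than $j$, so $\langle c_l^*,f\rangle=0$. For $i\in\Theta'$ adjacent to $j$ we reach the contradiction

$$0=\langle c_i,f\rangle=\sum_l\langle c_l^*,f\rangle\langle c_i,c_l\rangle=\langle c_j^*,f\rangle\langle c_i,c_j\rangle\neq0.\qquad\square$$

## 3. Main Result

**Assumption 3.1.**

(1) $J=\{0,\dots,N\}$ with $N\ge1$, and $A_j:H\to H_j$, $j\in J$, are nonzero bounded linear operators. Put $V_j=(\ker A_j)^\perp$, $P_j=P_{V_j}$ and $L=\max_j\|A_j\|^2$.

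(2) $(K_j,F_j,\psi_j)$ are data on $H_j$, with resolvents $T_r^j$. Put $C_j=A_j^{-1}MEP(F_j,\psi_j)$ and $C_S=\bigcap_{j\in S}C_j$. The set $\Omega=C_J$ is nonempty.

**Algorithm 3.1.** For $u,x_1\in H$, let

$$\begin{cases}u_n=\sum_{j\in J}\theta_{j,n}\big[x_n-\gamma_{j,n}A_j^*(I-T_{r_n}^j)A_jx_n\big],\\ x_{n+1}=\alpha_nu+(1-\alpha_n)u_n,\end{cases}\tag{3.1}$$

where $\theta_{j,n}\ge0$, $\sum_j\theta_{j,n}=1$, $\gamma_{j,n}\in(0,1/L)$ and $\inf r_n>0$. Put $\lambda_{j,n}=\theta_{j,n}\gamma_{j,n}$. For $I\subset\mathbb N$, write $\lambda_j(I)=\sum_{n\in I}\lambda_{j,n}$ and $\alpha(I)=\sum_{n\in I}\alpha_n$. We consider two regimes:

**(W)** $\alpha_n=0$ for all $n$, and $\sum_n\lambda_{j,n}=\infty$ for each $j$.

**(H)** $\alpha_n\in(0,1)$ and $\sum_n\alpha_n=\infty$. Moreover, $\alpha(I_k)\to0$ whenever $I_k$ are finite intervals with $\min I_k\to\infty$ and $\sup_k\lambda_j(I_k)<\infty$ for some $j$.

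**Remark 3.1.** The conditions on $\lambda_{j,n}$ cannot be dropped. Let the $j$th constraint be $\langle\eta,A_jx\rangle=0$, where $\|\eta\|=1$ and $c=A_j^*\eta\ne0$, and let the other constraints be trivial. If $\langle c,u\rangle=\langle c,x_1\rangle=1$, then $s_n=\langle c,x_n\rangle$ satisfies

$$s_{n+1}=\alpha_n+(1-\alpha_n)(1-\|c\|^2\lambda_{j,n})s_n.$$

In either regime, $s_n\to0$ forces the stated condition on $\lambda_{j,n}$.

**Definition 3.1.** The family $(A_j)$ is *weakly reliable* if $x_n$ converges weakly to a point of $\Omega$ for all data as in Assumption 3.1, all $x_1$ and all parameters satisfying (W). It is *strongly reliable* if $x_n\to P_\Omega u$ for all such data, all $u,x_1$ and all parameters satisfying (H).

**Definition 3.2.** A *relation* is a family $c=(c_j)_{j\in J}$ with $c_j\in V_j$ and $\sum_jc_j=0$. Its *support* is $\{j:c_j\ne0\}$, and its *length* is the size of its support. A nonzero relation is a *circuit* if every proper subfamily of its nonzero members is linearly independent. The *angle condition* holds if every circuit of length at least three satisfies

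$$P_ic_b\in\{-tc_i:t\ge0\}\qquad\text{for all distinct } i,b\in J.\tag{3.2}$$

In particular, the members of such a circuit have pairwise nonpositive inner products, and they are orthogonal to $V_i$ for each $i$ outside the support.

**Theorem 3.1.** *Suppose that every $A_j$ has infinite rank, that $V_i\cap V_j=\{0\}$ for $i\ne j$, and that $\sum_{j\in S}V_j$ is closed for every $S\subset J$. Then the following are equivalent:*

(i) *$(A_j)$ is weakly reliable;*

(ii) *$(A_j)$ is strongly reliable;*

(iii) *the angle condition holds.*

**Theorem 3.2.** *Suppose that $\dim H=\infty$ and that $A_0$ is injective. Then weak reliability and strong reliability are each equivalent to the following: $N=1$, or $A_1,\dots,A_N$ have rank one and a common kernel.*

Both theorems follow from the next two propositions.

**Proposition 3.1.** *The family $(A_j)$ is weakly and strongly reliable in each of these cases:*

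(a) *$N=1$;*

(b) *$V_1=\dots=V_N$ is a line;*

(c) *all sums $\sum_{j\in S}V_j$ are closed, $V_i\cap V_j=\{0\}$ for $i\neq j$, and the angle condition holds.*

*Proof.* **Step 1: Basic estimates.** Put $R_{j,n}=A_j^*(I-T^j_{r_n})A_jx_n\in V_j$ and $\rho_{j,n}=\|(I-T^j_{r_n})A_jx_n\|$. By Lemma 2.1,

$$\langle R_{j,n},x_n-z\rangle\ge\rho_{j,n}^2\ge\|R_{j,n}\|^2/L\qquad(z\in C_j).\tag{3.3}$$

For $p\in\Omega$ put

$$\mathcal E_n(p)=\langle x_n-u_n,x_n-p\rangle=\sum_j\lambda_{j,n}\langle R_{j,n},x_n-p\rangle.$$

Since $\sum_j\lambda_{j,n}\le1/L$, both $\|u_n-x_n\|^2$ and $\|\lambda_{j,n}R_{j,n}\|^2$ are at most $\mathcal E_n(p)$. Hence $\|u_n-p\|^2\le\|x_n-p\|^2-\mathcal E_n(p)$. It follows that $\{x_n\}$ and $\{u_n\}$ are bounded and that, for a constant $M_p$ and every interval $I$,

$$\sum_{n\in I}\mathcal E_n(p)\le M_p(1+\alpha(I)).\tag{3.4}$$

In Steps 1–4, limits in $k$ are taken along $\mathcal U$. A *passage* is a sequence of integer intervals $I_k=[s_k,t_k)$ such that

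$$\lim_k\sum_{n\in I_k}(\alpha_n+\mathcal E_n(p))=0\qquad\text{for every }p\in\Omega.$$

It goes *from* the weak limit $w$ of $x_{s_k}$ *to* the weak limit $w'$ of $x_{t_k}$. Its *trace* $Z$ is the set of weak limits of $x_{n_k}$ with $s_k\le n_k\le t_k$. It is an *$S$-passage* if $\lim\lambda_j(I_k)<\infty$ for all $j\notin S$. An $S$-passage is *complete* if $\lim\lambda_j(I_k)>0$ for all $j\in S$.

The steps $\|x_{n+1}-x_n\|$ tend to zero uniformly on a passage. For arbitrary sets $I_k'\subset I_k$ we also have the following.

(P1) If $\lim\lambda_j(I_k')<\infty$, then $\lim\sum_{I_k'}\lambda_{j,n}\|R_{j,n}\|=0$. This follows from (3.3) and the Cauchy–Schwarz inequality.

(P2) If $\lim\lambda_j(I_k')>0$, then there are $n_k\in I_k'$ such that the weak limit of $x_{n_k}$ lies in $C_j$. Indeed, minimize $\rho_{j,n}$ over $I_k'$ and apply Lemma 2.1.

(P3) An $S$-passage satisfies $\langle w'-w,z-p\rangle\ge0$ for $z\in C_S$ and $p\in\Omega$. Indeed, for $j\in S$, (3.3) gives $-\langle R_{j,n},z-p\rangle\ge-\langle R_{j,n},x_n-p\rangle$. The other indices are negligible by (P1).

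**Step 2: In case (c), every relation is a sum of circuits with disjoint supports.** Here all circuits have length at least three. Let $U_c$ be the span of a circuit $c$. By (3.2), $P_iU_c=\mathbb Rc_i$, so $P_{U_c}$ commutes with every $P_i$. The nonzero members of a circuit cannot be split into two nonempty, mutually orthogonal parts, because the sum of each part would then vanish.

Suppose that circuits $c,c'$ have intersecting supports $S,S'$ with $S'\setminus S\ne\emptyset$. For $l\in S'\setminus S$ we have $c_l'\perp U_c$. If $c_j'\perp U_c$ and $\langle c_i',c_j'\rangle\ne0$, then $c_i'$ is a multiple of $P_ic_j'$, so $c_i'\perp U_c$. Hence $U_{c'}\perp U_c$.

The coefficients of any linear dependence among the $c_j+c_j'$ are therefore constant on $S$ and on $S'$. So $c+c'$ is a circuit with support $S\cup S'$. For $i\in S\cap S'$ and $b\in S'\setminus S$, (3.2) gives $P_ic_b'=-t(c_i+c_i')$. The left side is orthogonal to $U_c$, so $t=0$. This splits $c'$ into two orthogonal parts, a contradiction.

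Thus the supports of two circuits are equal or disjoint. By induction on its length, every relation is a sum of circuits. A nonzero sum of circuits with support $S$ is again a circuit, because no circuit has its support properly contained in $S$. The claim follows.

**Step 3: There is a constant $M$ such that every complete $S$-passage admits $z\in C_S$ with**

$$\|z-w'\|\le M\sup_{y\in Z}\|y-w'\|.\tag{3.5}$$

For $j\in S$ let $D_j$ be the closed convex hull of $Z\cap C_j$. It is weakly compact, and it is nonempty by (P2).

*Case (a).* It suffices to show that $D_0\cap D_1\ne\emptyset$ when $S=\{0,1\}$. Otherwise a closed slab of positive width lies strictly between these sets. By (P2) and (P1), the total length of the steps that start in the slab tends to zero. But the passage crosses the slab by uniformly small steps, a contradiction.

*Case (b).* Let the unit vector $c$ span $V_1$, fix $p\in\Omega$, and put $h(x)=\langle c,x-p\rangle$. For $j\ge1$ we have $C_j=h^{-1}(\mathcal I_j)$, where $\mathcal I_j$ is a closed interval containing $0$. Put $\mathcal I=\bigcap_{j\in S\setminus\{0\}}\mathcal I_j$. Put $D=D_0$ if $0\in S$, and $D=\{w'\}$ otherwise. If $h(D)$ meets $\mathcal I$, then $D$ meets $C_S$ and (3.5) holds.

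If not, we may assume that $0\le\max\mathcal I<\beta<\beta'<\min h(D)$. Since $Z$ meets $D$ and every $C_j$ with $j\in S$, the passage crosses the slab $\beta\le h\le\beta'$. In this slab the index $0$ is negligible by (P1) and (P2), while $\beta\|R_{j,n}\|\le\langle R_{j,n},x_n-p\rangle$ for $j\ge1$. This gives the same contradiction.

*Case (c).* The operator $\Pi:H\to\bigoplus_{j\in S}V_j$, $\Pi x=(P_jx)$, has closed range because its adjoint does. Suppose that this range meets $\prod_{j\in S}P_jD_j$. The open mapping theorem then gives $z$ with (3.5) and $P_jz\in P_jD_j$ for $j\in S$. Since $C_j+V_j^\perp=C_j$, we have $z\in C_S$.

Otherwise, strict separation gives a relation $c$, supported in $S$, such that the numbers $\beta_j=\min_{D_j}\langle c_j,\cdot\rangle$ have positive sum. By Step 2 we may take $c$ to be a circuit. Let $S'$ be its support and define $\delta>0$ by $2\delta|S'|=\sum\beta_j$. The only dependence among the $c_j$, $j\in S'$, is their sum. So there is $z_*$ with $\langle c_j,z_*\rangle=\beta_j-2\delta$ for $j\in S'$. Then

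$$h_j:=\langle c_j,\cdot-z_*\rangle\ge2\delta\quad\text{on }D_j.$$

By (P2) and (P1), the terms $\lambda_{j,n}R_{j,n}$ with $j\in S'$ and $h_j(x_n)\le\delta$ have total norm $o(1)$. Also $P_{U_c}R_{j,n}\in\mathbb Rc_j$ for every $j\in J$. Hence, uniformly for $s_k\le n\le t_k$,

$$P_{U_c}(x_n-z_*)=\sum_{j\in S'}a_{j,n}c_j+o(1),$$

where $a_{j,n+1}-a_{j,n}=o(1)$, and $a_{j,n+1}=a_{j,n}$ unless $h_j(x_n)>\delta$. Since $\sum c_j=0$ and the mutual inner products are nonpositive,

$$h_i(x_n)=\sum_{j\in S'\setminus\{i\}}|\langle c_i,c_j\rangle|\,(a_{i,n}-a_{j,n})+o(1).\tag{3.6}$$

Let $m=\min_ja_{j,s_k}$. It is attained at a single fixed index $b$ for $\mathcal U$-almost all $k$. We claim that $a_{b,n}=m\le a_{j,n}$ for all $j\in S'$ and $s_k\le n\le t_k$. Suppose that this holds at time $n$ and that $a_{i,n}$ changes. Then (3.6) gives $\|c_i\|^2(a_{i,n}-m)>\delta/2$. So $i\ne b$, and a change of size $o(1)$ leaves $a_{i,n+1}>m$. This proves the claim.

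Now (3.6) gives $h_b\le0$ on $Z$. This contradicts $h_b\ge2\delta$ on $Z\cap C_b$.

**Step 4: For each $S$ there is $M_S>0$ such that every $S$-passage satisfies**

$$\|w'-w\|^2\le M_S\Delta,\qquad\Delta:=\|w'-p\|^2-\|w-p\|^2,\quad p\in\Omega.\tag{3.7}$$

For $S=\emptyset$, (P1) gives $w=w'$. Assume the claim for the proper subsets of $S$. We may then assume that $\lim\lambda_j(I_k)=\infty$ for all $j\in S$.

Cut $I_k$, from left to right, into shortest intervals on which $\lambda_j\ge1$ for all $j\in S$, followed by a remainder and then by empty intervals. On each piece some $j\in S$ has $\lambda_j\le1+1/L$. So the $i$th pieces form a passage, from $w_{i-1}$ to $w_i$ say, to which the induction hypothesis applies. It also applies to the subpassages. Therefore

$$\Delta_i:=\|w_i-p\|^2-\|w_{i-1}-p\|^2\ge0,$$

and the trace of this passage lies within $M'\sqrt{\Delta_i}$ of $w_i$, for a constant $M'$. If the passage is complete, Step 3 gives $z_i\in C_S$ with $\|z_i-w_i\|\le MM'\sqrt{\Delta_i}$. By (P3), applied from $w_i$ to $w'$,

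$$\|w'-p\|^2-\|w_i-p\|^2\ge\|w'-z_i\|^2-\|w_i-z_i\|^2.\tag{3.8}$$

Either $w'=w_i$ for some $i\ge1$, or all these passages are complete. In the second case $\Delta_i\to0$, and we let $i\to\infty$ in (3.8). In both cases $\|w'-p\|\ge\|w_1-p\|$, that is, $\Delta_1\le\Delta$. The first passage is complete. So (3.8) with $i=1$ bounds $\|w'-z_1\|$ by a constant times $\sqrt\Delta$. The same kind of bound holds for $\|z_1-w_1\|$ and $\|w_1-w\|$, and (3.7) follows.

We record a consequence.

(P4) If each $I_k$ of a passage contains $k$ disjoint intervals on which $\lambda_j\ge1$ for all $j\in J$, then $w\in\Omega$.

Indeed, take $S=J$ above. All pieces are complete, so $z_i\in\Omega$ and $\|z_i-w_i\|\to0$. By (3.7) with $p=z_i$, we get $\|w-z_i\|\le\|w_i-z_i\|\to0$.

**Step 5: Convergence.** Under (W), (3.4) gives $\sum_n\mathcal E_n(p)<\infty$. So any intervals tending to infinity form a passage, and (P4) puts every weak cluster point in $\Omega$. Lemma 2.3 gives weak convergence.

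Now assume (H), which implies $\sum_n\lambda_{j,n}=\infty$ for all $j$. Partition $\mathbb N$ into successive shortest intervals $B_1,B_2,\dots$ on which all $\lambda_j\ge1$. By (H), $\alpha(B_m)\to0$.

Let $X$ be the closed span of the vectors $x_n-u_n$. Choose $p_l\in\Omega$ with $\{P_Xp_l\}$ dense in $P_X\Omega$. By (3.4) there are $\kappa_l>0$ such that

$$\mathcal E(I):=\sum_l\kappa_l\sum_{n\in I}\mathcal E_n(p_l)\le1+\alpha(I)$$

for every interval $I$. If $\alpha(I_k)+\mathcal E(I_k)\to0$, then the vectors $\sum_{I_k}(x_n-u_n)\in X$ are bounded. By density, $(I_k)$ is then a passage.

Let $p=P_\Omega u$ and $\varepsilon>0$. By (P4) and the characterization of $P_\Omega u$, there is $k$ with the following property. If $\tilde B_m=B_m\cup\dots\cup B_{m+k}$ satisfies $\alpha(\tilde B_m)+\mathcal E(\tilde B_m)\le1/k$, then $2\langle u-p,x_{n+1}-p\rangle\le\varepsilon$ for all $n\in B_m$. Hence, for a constant $M''$, all large $m$ and all $n\in B_m$,

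$$\begin{aligned}\|x_{n+1}-p\|^2&\le(1-\alpha_n)\|x_n-p\|^2+2\alpha_n\langle u-p,x_{n+1}-p\rangle\\&\le(1-\alpha_n)\|x_n-p\|^2+\varepsilon\alpha_n+M''\alpha_n\mathcal E(\tilde B_m).\end{aligned}$$

Fix $\tau>0$ and iterate this over an interval $I$ with $\tau\le\alpha(I)\le\tau+1$. For $I$ far enough out, the last terms sum to at most $M''(k+1)(\tau+3)\max_{B_m\cap I\ne\emptyset}\alpha(B_m)$, which tends to zero. Thus

$$\limsup_n\|x_n-p\|^2\le e^{-\tau}\sup_n\|x_n-p\|^2+\varepsilon.$$

Since $\tau$ and $\varepsilon$ are arbitrary, $x_n\to p$. $\square$

**Proposition 3.2.** *Suppose that a circuit $c$ of length at least three violates (3.2) for a pair $(i,b)$. Suppose also that either $c_i\ne0$ and $A_i$ has infinite rank, or all the $A_j$ have infinite rank. Then in each of the regimes (W) and (H) there is an instance of (3.1) which does not converge weakly. One can take $K_j=H_j$, $F_j=0$, $0\in\Omega$, $r_n=1$, $\gamma_{j,n}=\gamma:=1/(2L)$ and $\theta_{j,n}>0$.*

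*Proof.* One index of infinite rank, relabelled as $0$, will drive the motion. The others will act as hyperplane constraints. A *move* from $w$ to $w'$, with *force* $f\in V_0$ and *mode* $\Theta\subset J\setminus\{0\}$, means that

$$w\perp c_j\quad(j\in\Theta),\qquad w'-w=Q_\Theta f.$$

A *path* is a finite succession of moves. We say that $f$ is *positive on* $y$ if $\langle f,y\rangle>0$.

**Step 1: A closed path with nonzero total force.** Let $S$ be the support of $c$ and $U$ its span.

*Case $i\in S$.* Relabel $i$ as $0$. As (3.2) fails, there is $d\in\operatorname{span}\{c_0,P_0c_b\}$ with $\langle c_0,d\rangle\ge0$ and $\langle c_b,d\rangle>0$. Put $\Gamma=S\setminus\{0,b\}$.

*Case $i\notin S$.* Call this index $l$. The space $V_l$ is neither contained in $U$ nor orthogonal to it. So we may redefine $c_l$ to be a vector of $V_l$ lying neither in $U$ nor in $U^\perp$. At least two of the numbers $\langle c_j,c_l\rangle$, $j\in S$, are nonzero, and at most one $c_j$, $j\in S$, is parallel to $P_Uc_l$. Relabel so that $0\in S$, $\langle c_0,c_l\rangle\ne0$, and $c_0$ is not parallel to $P_Uc_l$.

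Choose $s$ so that $d=Q_{\{l\}}c_0-sc_0$ is orthogonal to $c_0$. Then $P_Ud\ne0$. Since $\sum_Sc_j=0$, we can choose a new $b\in S\setminus\{0\}$ with $\langle c_b,d\rangle>0$. Put $\Gamma=(S\setminus\{0,b\})\cup\{l\}$.

In both cases the $c_j$, $j\in\Gamma\cup\{b\}$, are linearly independent, and

$$z:=Q_\Gamma c_0=-Q_\Gamma c_b\ne0,\qquad\langle c_0,z\rangle>0>\langle c_b,z\rangle.$$

Let $E$ be the span of the vectors $c_j$ and $P_0c_j$, $j\in\Gamma\cup\{0,b\}$. All points and forces in this step lie in $E$.

For large $\tau$, go from $z$ to $z+\tau d$. In the first case use one move of empty mode. In the second case use the force $\tau c_0$ in mode $\{l\}$, and then the force $-\tau sc_0$ in the empty mode. The vector $c_0$ is positive on this whole path. Stop at the first point orthogonal to $c_b$. The last move made has a mode $\Theta$ and a force $f$ with $\langle c_b,Q_\Theta f\rangle>0$.

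Form the graph of Lemma 2.4 for $V_0$ and $(c_j)_{j\in\Gamma}$. Let $\Gamma_1$ consist of the indices connected to the root, and put $\Gamma_2=\Gamma\setminus\Gamma_1$. The modes used so far lie in $\Gamma_1$, and moves with such modes preserve orthogonality to $c_j$ for $j\in\Gamma_2$.

For small $\varepsilon>0$, apply the force $-\varepsilon f$ in mode $\Theta\cup\Gamma_2\cup\{b\}$. The displacement is

$$-\varepsilon Q_\Theta f+\kappa\,Q_{\Theta\cup\Gamma_2}c_b,\qquad\kappa=\frac{\varepsilon\langle c_b,Q_\Theta f\rangle}{\|Q_{\Theta\cup\Gamma_2}c_b\|^2}>0.$$

Next retrace the outward moves with opposite forces. Before a move of mode $\{l\}$, restore orthogonality to $c_l$ by a move of empty mode along $c_0$, of size $O(\varepsilon)$. We arrive at $z+O(\varepsilon)$.

Order $\Gamma_1$ as in Lemma 2.4. For $s=1,2,\dots$, make the point orthogonal to $c_{j_s}$ by applying an $O(\varepsilon)$ multiple of $P_0Q_{\{j_1,\dots,j_{s-1}\}}c_{j_s}$ in mode $\{j_1,\dots,j_{s-1}\}$. The point is now orthogonal to all $c_j$, $j\in\Gamma$. So it equals $z+Q_\Gamma(\bar f+\kappa c_b)$, where $\bar f=O(\varepsilon)$ is the sum of the forces used. A last move, with mode $\Gamma$ and force $\kappa c_0-\bar f$, returns to $z$.

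For small $\varepsilon$ we have obtained a path $z=\xi_0,\xi_1,\dots,\xi_m=z$ whose forces $g_1,\dots,g_m$ satisfy

$$g_1+\dots+g_m=\kappa c_0,\qquad\kappa>0,\qquad\langle c_0,\xi_i\rangle>0.\tag{3.9}$$

Since $P_0E\subset E$, the infinite-dimensional space $Y=V_0\ominus P_0E$ is orthogonal to $E$. We shall use three simple facts:

- Moves can be rescaled.
- Going from $sz$ to $s'z$ is a move with force $(s'-s)c_0$.
- Adding $y,y'\in Y$ to the two ends of a move gives a move whose force is increased by $y'-y$.

**Step 2: A tree in $Y$.** Choose in $Y$ the following mutually orthogonal objects: unit vectors $e_k$ and infinite-dimensional closed subspaces $G_k$ ($k\ge0$), and the ranges of linear isometries $\iota_r:E\to Y$ ($r\ge1$). Fix unit vectors $e_k'\in G_k$. Let $Y_0$ be the closed span of all $e_k$ and $G_k$. Put $\tau_k=2^{-k-2}$, $a_0=e_0$, and

$$a_{k+1}=\tau_k^3a_k+\sqrt{1-\tau_k^6}\,e_{k+1},\qquad a_k'=\frac{e_k'+\tau_k(a_k+a_{k+1})}{\|e_k'+\tau_k(a_k+a_{k+1})\|}.$$

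Let $\omega:[0,\phi]\to Y_0$ be the great-circle arc from a unit vector $a$ to a unit vector $a'$, where $0<\phi<\pi/2$. A *spiral* along this arc is a positive multiple of the polygon with vertices

$$(1+\phi^2/\ell^2)^i\,\omega(i\phi/\ell),\qquad0\le i\le\ell,\quad\ell\ge2.$$

The ratio of its last norm to its first tends to $1$ as $\ell\to\infty$. Since $(1+\phi^2/\ell^2)\cos(\phi/\ell)>1$, each edge vector is positive on its own edge and on all later edges. It is also positive on every $y$ with

$$0\le\langle a,y\rangle<\langle a,a'\rangle\langle a',y\rangle.\tag{3.10}$$

Indeed, $\langle\omega(\cdot),y\rangle$ is then nonnegative and concave, with positive derivative at $\phi$, so it is strictly increasing.

Starting with $\rho_0=1$, take spirals $\mathcal T_k$ from $\rho_ka_k$ to $\rho_{k+1}a_{k+1}$ for $k\ge0$, and spirals $\mathcal B_k$ from $\rho_ka_k$ to $\rho_k'a_k'$ for $k\ge1$. Choose them with norm ratios at most $1+\tau_k$. Then $\rho=\lim\rho_k$ is finite and

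$$\|\rho_k'a_k'-\rho e_k'\|=O(2^{-k}).\tag{3.11}$$

Number the edges $1,2,\dots$ in the order $\mathcal T_0,\mathcal T_1,\mathcal B_1,\mathcal T_2,\mathcal B_2,\dots$, and let $\Delta_t$ be the vector of edge $t$. Call a pair $(s,t)$ *exceptional* if, for some $k$, edge $s$ lies in $\mathcal T_k$ and edge $t$ lies in $\mathcal B_k$. Then

$$\Delta_s\text{ is positive on edge }t\text{ whenever }s\le t\text{ and }(s,t)\text{ is not exceptional}.\tag{3.12}$$

Within one spiral this was noted above. The edge vectors of $\mathcal T_k$ are positive on $a_{k+1}$. So are those of $\mathcal B_k$, by (3.10) and $\tau_k^3<\tau_k^2/2$. Finally, every point of $\mathcal T_l\cup\mathcal B_l$ with $l>k$ projects onto $\operatorname{span}\{e_0,\dots,e_{k+1},e_k'\}$ as a positive multiple of $a_{k+1}$. This proves (3.12).

Similarly, $a_0$ is positive on all edges. By (3.10), the edge vectors of $\mathcal B_k$ are positive on $e_k'$.

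**Step 3: Forces that are also positive on earlier points.** We superimpose many small copies of the closed path on each edge. Put

$$\eta_i=-2c_0+\frac{i\kappa}{m}c_0-(g_1+\dots+g_i),\qquad o_i^t=2^t\iota_t\Big(\eta_i-\frac{4^{-t}}3\xi_i\Big)+\sum_{r>t}2^{-r}\iota_r\xi_i.$$

By (3.9), we may extend $\xi_i$, $g_i$, $\eta_i$ and $o_i^t$ periodically in $i$, with period $m$. The subspaces

$$X_t=\{w:\ \iota_r^*w=2^{-r}P_Ew\text{ for all }r\ge t\}$$

increase with $t$ and contain $Y_0$, and $\xi_i+o_i^t\in X_{t+1}$. For $w\in X_t$ we have $\langle o_i^t,w\rangle=\langle\eta_i,w\rangle$. Hence

$$\langle g_i+o_i^t-o_{i-1}^t,w\rangle=\frac\kappa m\langle c_0,w\rangle,\qquad\langle-c_0-o_0^t,w\rangle=\langle c_0,w\rangle\qquad(w\in X_t).\tag{3.13}$$

We now assign finitely many vertices and forces to each edge, by induction. The vertices assigned before edge $t$ will lie in $X_t$, and $c_0$ will be positive on them. So we can choose $M_t>0$ with

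$$\langle\Delta_t,w\rangle+M_t\min\{1,\kappa/m\}\langle c_0,w\rangle>0\quad\text{for all these vertices }w.\tag{3.14}$$

Let edge $t$ go from $p$ to $p'$. For $t=1$ put $y=0$. Otherwise let $s$ be the edge that ends at $p$, and put $y=o_0^s-o_0^t-\Delta_s/M_s\in Y\cap X_{t+1}$. For a large $n\equiv1\pmod m$, put $\sigma_t=M_t/n$ and assign the vertices

$$w_i=p+\frac in\Delta_t+\sigma_t(\xi_i+o_i^t)+\sigma_t\Big(1-\frac i{n-1}\Big)y,\qquad0\le i\le n-1.$$

They lie in $X_{t+1}$, and $c_0$ is positive on them. The sequence $w_0,\dots,w_{n-1},p'$ is a path, with forces given by

$$nf_i=\Delta_t+M_t(g_i+o_i^t-o_{i-1}^t)-\frac{M_t}{n-1}y\quad(1\le i<n),\qquad nf_n=\Delta_t-M_t(c_0+o_0^t).$$

For $t=1$ we also assign the move from $0$ to $w^*:=w_0$, whose force is $a_0+\sigma_1(c_0+o_0^1)$. Note that $\|w^*\|\ge1$.

For $t>1$, the last move of edge $s$ goes from $p+\sigma_s\zeta$ to $p$, where $\zeta=z+o_0^s-\Delta_s/M_s$. Also $w_0=p+\sigma_t\zeta$. We take $\sigma_t<\sigma_s$ and join the two paths by stopping that move at $w_0$. This multiplies its force by a positive number.

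For large $n$ the following hold.

- The new forces are positive on all earlier vertices, by (3.13) and (3.14).
- The new forces are positive on the new vertices. Indeed, these vertices are within $O(1/n)$ of edge $t$, the vectors $nf_i$ are bounded, and $P_{Y_0}(nf_i)=\Delta_t+O(1/n)$. The extra force for $t=1$ is $a_0+O(1/n)$.
- The forces of an earlier edge $r$ are positive on the new vertices, unless $(r,t)$ is exceptional. Indeed, the $Y_0$-component of such a force is $a_0$, or a nonzero nonnegative combination of $\Delta_r$ and the vector of the edge leading into edge $r$. By (3.12), it is positive on edge $t$.

This completes the induction.

Let *route $k$* be the path that goes from $0$ to $w^*$, follows $\mathcal T_0,\dots,\mathcal T_{k-1},\mathcal B_k$ in this way, and ends at $\rho_k'a_k'$. An edge of route $k$ and an edge of route $l\ge k$, in this order, never form an exceptional pair. The end points are covered directly by (3.12). We conclude:

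(R1) Every force of route $k$ is positive on every nonzero vertex of every route $l\ge k$.

(R2) The vertices and forces of route $k$ are orthogonal to $G_l$ for $l\ne k$. The $G_k$-component of each of its forces is a nonnegative multiple of $e_k'$.

**Step 4: Replacing moves by projections.** The norm increases along a route. We compensate by using up a component in $G_{k-1}$.

Consider a move of a route, from $w$ to $w'=w+d$, with force $f$. By (R1), $\langle d,w\rangle=\langle f,w\rangle\ge0$ and $\langle d,w'\rangle>0$. Let $q$ be a unit vector orthogonal to $w$ and $w'$. Work in the plane with orthonormal basis $d/\|d\|,q$, and put $X=\langle w,d\rangle/\|d\|$.

Start at $(X,\mu)$, where $\mu>0$, and let $\vartheta\le\pi/2$ be its polar angle. Project successively onto the rays with angles $(1-i/\ell)\vartheta$, $1\le i\le\ell$. The last point is $\big(\sqrt{X^2+\mu^2}\cos^\ell(\vartheta/\ell),0\big)$. For large $\ell$, the intermediate value theorem lets us choose $\mu$ so that this point is $(X+\|d\|,0)$, with $\mu^2$ as close as we wish to $\|w'\|^2-\|w\|^2$.

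This gives a polygon from $w+\mu q$ to $w'$ inside $[w,w']+\mathbb R_+q$. Each of its edge vectors is orthogonal to the end point of that edge and has the form

$$sd-s'q,\qquad s\ge0,\quad s'>0.\tag{3.15}$$

Put $u=\rho^2w^*/\|w^*\|^2$. Put $\beta_k=0$ in regime (W), and $\beta_k=1/k$ in regime (H). For large $k$, define $t_k>0$ by

$$\beta_ku+(1-\beta_k)t_kw^*=w^*.$$

Rescale the first move of route $k$ so that it ends at $t_kw^*$. Choose numbers $\mu_i$ as above for all moves of the route, with total error at most $2^{-k}$ in their squares. Then choose orthonormal vectors $q_i\in G_{k-1}$ such that

$$x^{(k)}=\mu_1q_1+(1-\beta_k)^{-1}\sum_{i\ge2}\mu_iq_i$$

is a positive multiple of $e_{k-1}'$. In particular, $\langle q_i,e_{k-1}'\rangle>0$.

*Round $k$* starts at $x^{(k)}$ and follows the polygons of the successive moves, carrying along the unused components $q_i$. After the first polygon it applies the map $x\mapsto\beta_ku+(1-\beta_k)x$, which leads to $w^*+\sum_{i\ge2}\mu_iq_i$. It ends at $\rho_k'a_k'$. By telescoping,

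$$(1-\beta_k)^2\|x^{(k)}\|^2=\|w^*-\beta_ku\|^2+\rho^2-\|w^*\|^2+O(2^{-k})=(1-2\beta_k)\rho^2+O(k^{-2}).$$

Together with (3.11), this shows that the gap between the end of round $k-1$ and the start of round $k$ is $O(k^{-2})$. We begin with a round so late that these gaps sum to less than $1/8$.

List all polygon edges of all rounds as segments $[y_\nu,y_\nu']$, $\nu\ge1$, and let $\Theta_\nu$ be the mode of the corresponding move. The segments lie in a bounded set. In the notation of (3.15), put $v_{\nu,0}=sf-s'q\in V_0$. Then:

(S1) Segment $\nu$ is orthogonal to $c_j$ for $j\in\Theta_\nu$, and $y_\nu'-y_\nu=Q_{\Theta_\nu}v_{\nu,0}=\sum_{j\in J}v_{\nu,j}$. Here $v_{\nu,j}\in\mathbb Rc_j$ for $j\in\Theta_\nu$, and $v_{\nu,j}=0$ for $j\notin\Theta_\nu\cup\{0\}$. The nonzero summands are linearly independent, because $s'>0$.

(S2) The functional $\langle v_{\nu,0},\cdot\rangle$ vanishes at $y_\nu'$, is nonpositive on segment $\nu$, and is nonnegative on every later segment.

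To check (S2) on the polygon containing segment $\nu$, note that the functional equals $\langle y_\nu'-y_\nu,\cdot-y_\nu'\rangle$ there, and use (3.15). A point of a later polygon is orthogonal to $q$. It is the sum of a point of a route and a nonnegative combination of later vectors $q_i$. The force $f$ is nonnegative on both summands, by (R1) and (R2).

**Step 5: Construction of the data.** Choose $R$ so that all segments lie in the ball of radius $R-1$ about $0$. Choose $\varepsilon_\nu>0$ with $(N+4)\sum\varepsilon_\nu<1/16$. Let $S_\nu$ consist of $0$, the elements of $\Theta_\nu$, and all indices outside $\Gamma\cup\{0,b\}$. For $\nu=1,2,\dots$, make the following choices in order.

1. Using (S1), choose a shift $s_\nu\in H$ with $\langle v_{\nu,j},s_\nu\rangle<0$ whenever $v_{\nu,j}\ne0$. Take it so small that $\|s_\nu\|\le\varepsilon_\nu$ and $\|s_\nu\|\|v_{\mu,j}\|\le\delta_\mu/2$ for all $\mu<\nu$ and all $j$.

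2. Choose $\delta_\nu>0$ so that each nonzero $v_{\nu,j}$ satisfies $\langle v_{\nu,j},\cdot\rangle\le-3\delta_\nu$ on the shifted segment $s_\nu+[y_\nu,y_\nu']$.

3. The range of $A_j^*$ is dense in $V_j$. Choose $b_{\nu,j}\in H_j$ with $\|A_j^*b_{\nu,j}-v_{\nu,j}\|\le\min\{\varepsilon_\nu,\delta_\nu/(2R)\}$, taking $b_{\nu,j}=0$ if $v_{\nu,j}=0$.

4. Choose an integer $m_\nu$ so large that $h_\nu=|S_\nu|/(\gamma m_\nu)$ satisfies, for all $j$,

$$h_\nu\big(\|b_{\nu,j}\|+\|b_{\nu,j}\|^2/\delta_\nu\big)\le2^{-\nu-1},\qquad\gamma h_\nu\|A_j^*b_{\nu,j}\|\sum_{\mu<\nu}m_\mu\le\varepsilon_\nu.$$

Let $\chi_\nu$ be the convex $C^1$ function which vanishes on $[-\delta_\nu,\infty)$, has derivative $-1$ on $(-\infty,-2\delta_\nu]$, and has affine derivative in between. Put

$$\varphi_j(y)=\sum_\nu h_\nu\chi_\nu(\langle b_{\nu,j},y\rangle),\qquad y\in H_j.$$

This function is convex, and its gradient is $\tfrac12$-Lipschitz and vanishes at $0$. By Lemma 2.2, $I-\nabla\varphi_j=\operatorname{prox}_{\psi_j}$ for some $\psi_j$. This defines the data, and $0\in\Omega$.

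Assign $m_\nu$ consecutive iterations to segment $\nu$, with equal weights on $S_\nu$ and zero weights elsewhere. Put $\alpha_n=\beta_k$ at the last iteration of the first polygon of round $k$, and $\alpha_n=0$ otherwise. Start at $x_1=y_1$.

Let $x$ lie on the shifted segment $\nu$, and let $j\in S_\nu$. By (S1), (S2) and choices 1 and 3, we have $\langle b_{\mu,j},A_jx\rangle\ge-\delta_\mu$ for $\mu<\nu$. So these terms contribute nothing to $\nabla\varphi_j(A_jx)$. By choices 2 and 3, the terms with $\mu=\nu$ displace $x$ by $m_\nu^{-1}\sum_jA_j^*b_{\nu,j}$.

Compare the iterates with the sequence that traverses each shifted segment in $m_\nu$ equal steps. Each iteration map is nonexpansive, so errors add. The index $\nu$ contributes at most $2\varepsilon_\nu$ through its shift and at most $(N+1)\varepsilon_\nu$ through choice 3. By choice 4, its terms contribute at most $\varepsilon_\nu$ on all earlier segments together. With the gaps between rounds, the total error is less than $3/16$.

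Finally, make all weights positive, and in regime (H) all $\alpha_n$ positive, by summable perturbations so small that the total error stays below $1/4$.

Every index lies in some $S_\nu$ in every round. So each $\lambda_j$ has mass bounded away from zero on each round. Since $1/k\to0$ and $\sum1/k=\infty$, condition (W) or (H) holds, as required.

The functional $\langle w^*/\|w^*\|,\cdot\rangle$ equals $0$ at the start of each round, and equals $\|w^*\|\ge1$ at the start of its second polygon. Its value at $x_n$ is therefore below $1/4$ infinitely often and above $3/4$ infinitely often. So $\{x_n\}$ does not converge weakly. $\square$

*Proof of Theorem 3.1.* Proposition 3.1(c) shows that (iii) implies (i) and (ii). If (iii) fails, then both fail by Proposition 3.2. $\square$

*Proof of Theorem 3.2.* Sufficiency is Proposition 3.1(a) and (b). If the condition fails, there are distinct $i,b\ge1$ and linearly independent vectors $c_i\in V_i$, $c_b\in V_b$. Together with $c_0=-c_i-c_b\in V_0=H$, they form a circuit. Since $P_0c_b=c_b$ is not a multiple of $c_0$, Proposition 3.2 applies to the pair $(0,b)$. $\square$

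## 4. Applications

In this section $X$ is an infinite-dimensional Hilbert space.

### 4.1. Application to resource sharing

Let $N\ge2$. We seek $y_j\in MEP(F_j,\psi_j)\subset X$ with $y_0+\dots+y_N=0$. Let $G$ be a symmetric positive semidefinite matrix whose kernel is spanned by $(1,\dots,1)$. Starting from vectors with sum zero, consider

$$y_i^{n+1}=y_i^n-\sum_jG_{ij}\lambda_{j,n}\big(y_j^n-T_{r_n}^jy_j^n\big).\tag{4.1}$$

This is a variable-weight analogue of the center-free schemes studied in [21]. Equip $H=\{y\in X^{N+1}:\sum y_j=0\}$ with the inner product $\sum_{i,j}G^+_{ij}\langle y_i,y_j'\rangle$, where $G^+$ is the pseudoinverse, and put $A_jy=y_j$. Then $A_j^*\eta=(G_{ij}\eta)_i$, so (4.1) is (3.1) with $\alpha_n=0$.

**Corollary 4.1.** *This family is weakly reliable, or equivalently strongly reliable, if and only if $G_{ij}\le0$ for all $i\ne j$. That is, $G$ must be the Laplacian of a weighted graph.*

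*Proof.* Any $N$ columns of $G$ are independent, and sums of the $V_j$ are tensor products of finite-dimensional spaces with $X$. So Theorem 3.1 applies. The circuits are $c_j=A_j^*\eta$ with $\eta\ne0$, and $P_ic_b=(G_{ib}/G_{ii})c_i$. $\square$

### 4.2. Application to constraints on a graph

Take a finite connected simple graph with at least two edges. Attach an unknown $x_a\in X$ to each vertex, and give the product space its usual inner product. Orient each edge $e=ab$ and put $A_ex=x_a-x_b$.

**Corollary 4.2.** *The family $(A_e)$ is weakly reliable, or equivalently strongly reliable, if and only if the graph is a tree or a cycle.*

*Proof.* Theorem 3.1 applies as before. A tree has no circuits. On a consistently oriented cycle the circuits are $c_e=A_e^*\eta$ with $\eta\ne0$, and for $e'\ne e$ the vector $P_ec_{e'}$ is $0$ or $-c_e/2$. Any other connected graph contains a cycle and a further edge that meets it. This edge violates (3.2) for a circuit supported on the cycle. $\square$

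### 4.3. Application to products of projections

The construction also answers the question recorded in [5], with three of the four sets linear and two of them of codimension one.

**Corollary 4.3.** *In $\ell^2$ there are a closed convex cone, a closed subspace and two closed hyperplanes through $0$ such that some sequence of successive projections onto them, using each set infinitely often, does not converge weakly.*

*Proof.* Take $H=V_0=\ell^2$, two distinct lines $V_1,V_2$, and the circuit from the proof of Theorem 3.2. Carry out Steps 1–4 of Proposition 3.2 in regime (W). Here $\Gamma_2=\emptyset$, so the modes are $\emptyset$, $\{1\}$ and $\{2\}$.

Write $v_\nu=v_{\nu,0}$. For $0<h_\nu\le2^{-\nu}\|v_\nu\|^{-2}$, define $Bx=(\sqrt{h_\nu}\langle v_\nu,x\rangle)_\nu$. Then $\|B\|\le1$. Put

$$Ux=x-B^*(I-P_{\ell^2_+})Bx=x-\sum_\nu h_\nu\min\{0,\langle v_\nu,x\rangle\}v_\nu.$$

The operator $\tilde B(x,y)=Bx+(I-BB^*)^{1/2}y$ on $H\oplus\ell^2$ satisfies $\tilde B\tilde B^*=I$. So the cone $C=\tilde B^{-1}(\ell^2_+)$ has $P_C=I-\tilde B^*(I-P_{\ell^2_+})\tilde B$. Hence $U=P_HP_C$ on $H$.

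On segment $\nu$, the terms of $U$ with index less than $\nu$ vanish, by (S2). Apart from the later terms, $Q_{\Theta_\nu}U$ maps this segment into itself and multiplies the distance to $y_\nu'$ by $1-h_\nu\|y_\nu'-y_\nu\|^2$.

Recursively, choose $h_\nu$ so small that its term contributes at most $\varepsilon_\nu$ during all earlier steps. Then repeat $Q_{\Theta_\nu}U$ often enough to reduce that distance below $\varepsilon_\nu$. The comparison in Step 5 shows that the orbit does not converge weakly. The four sets are $C$, $H\oplus\{0\}$, $c_1^\perp\oplus\ell^2$ and $c_2^\perp\oplus\ell^2$. $\square$

## 5. Conclusion

We have determined which output operators allow unrestricted weights in Algorithm 3.1 in two settings. In the first, the operators have infinite rank and the spaces $V_j$ have closed sums and pairwise trivial intersections. In the second, the domain is infinite-dimensional and one operator is injective. In both settings the answer depends only on the kernels, and it is the same for the unanchored method and for the Halpern method.

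For operators of infinite rank, the angle condition is necessary without any further assumption. We have not classified all families with nonclosed sums, with intersecting spaces $V_j$ or with members of finite rank, and we have not treated additional multi-valued fixed point constraints.
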